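# Sharp Bounds on the Exponent of Non-Typicality as a Function of the Minimal Eigenvalue for Quantum State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a full-rank, finite-dimensional quantum state $\sigma$ is $\delta$-typical if it lies between $(1-\delta)\sigma$ and $(1+\delta)\sigma$. The best exponent of the probability of a non-typical estimate is studied for consistent estimators with collective measurements, in the worst case over the eigenbasis of $\sigma$. For underestimation, this exponent equals the classical one. For overestimation it can be strictly smaller, and the infimum of its ratio to the minimal eigenvalue $\lambda$, over all states and dimensions, is found explicitly for every $\delta>0$. In particular, the exponent is always at least $\lambda\delta^2/(2+\delta)$, and it is within 6% of this value when the condition number of $\sigma$ exceeds a threshold that depends only on $\delta$.

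## 1. Introduction

Let $Q$ be a strictly positive distribution on a finite set with at least two elements, and let $Q_{\min}$ be its smallest mass. A sequence is $\delta$-typical, in the sense of Orlitsky and Roche [1], if its empirical distribution belongs to

$$\mathcal T_\delta(Q)=\{P\colon (1-\delta)Q\le P\le(1+\delta)Q\}.$$

By Sanov's theorem, $n$ independent samples from $Q$ fail to be $\delta$-typical with a probability whose exponent is

$$L_\delta(Q)=\inf_{P\notin\mathcal T_\delta(Q)}D(P\|Q).$$

All logarithms are natural. As an application of their reverse Pinsker inequality, Sason and Verdú [2, Theorem 2] showed that if $(1+\delta)Q_{\min}<1$, then

$$\phi_Q\,Q_{\min}^2\,\delta^2\le L_\delta(Q)\le\ln(1+2Q_{\min}\delta^2),$$

where $\phi_Q\ge\frac12$ is the distribution-dependent Pinsker constant. In the same range, the Chernoff–Hoeffding argument [3] gives the exact value

$$L_\delta(Q)=d\bigl((1+\delta)Q_{\min}\,\|\,Q_{\min}\bigr),\tag{1}$$

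where $d(\cdot\|\cdot)$ is the binary relative entropy. Indeed, data processing reduces the problem to a single letter, and $q\mapsto d(tq\|q)$ is nondecreasing because it is convex, nonnegative and zero at $q=0$. Finally,

$$d(q+\varepsilon\|q)\le d(q-\varepsilon\|q),\qquad 0\le\varepsilon\le q\le\tfrac12,\tag{2}$$

as is seen by comparing second derivatives in $\varepsilon$.

It is also observed in [2, Remark 3] that the minimal eigenvalue plays the role of $Q_{\min}$ in the quantum reverse Pinsker inequalities of Audenaert and Eisert [4]. This suggests the question answered here: *does the minimal eigenvalue also govern the exponent of non-typicality of a quantum source, and is any of the exponent (1) lost?*

Let $\sigma>0$ be a density matrix on $\mathbb C^m$, $m\ge2$, with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. A state $\rho$ is *$\delta$-typical* if

$$(1-\delta)\sigma\le\rho\le(1+\delta)\sigma.$$

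Equivalently, $\rho$ predicts every outcome probability of every measurement with relative error at most $\delta$. The non-typical states form the union $\mathcal A_\delta(\sigma)$ of the relatively open sets

$$\mathcal A^+_\delta(\sigma)=\{\rho\colon\rho\not\le(1+\delta)\sigma\},\qquad \mathcal A^-_\delta(\sigma)=\{\rho\colon\rho\not\ge(1-\delta)\sigma\}.$$

The empirical distribution is replaced by an *estimator*, namely a sequence of measurements on $(\mathbb C^m)^{\otimes n}$ whose outcomes $\hat\rho_n$ are states. An estimator is *consistent* if, for every state $\rho$, we have $\hat\rho_n\to\rho$ in probability when $\rho^{\otimes n}$ is measured. If the eigenbasis of $\sigma$ is known, the problem is classical. For an unknown eigenbasis, the best exponent is

$$E_\delta(\sigma)=\sup\;\inf_U\;\liminf_{n\to\infty}-\frac1n\ln\mathbb P_{U\sigma U^*}\bigl[\hat\rho_n\in\mathcal A_\delta(U\sigma U^*)\bigr],\tag{3}$$

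where the supremum is over consistent estimators and $U$ is unitary. The exponents $E^+_\delta$ of overestimation and $E^-_\delta$ of underestimation are defined in the same way from $\mathcal A_\delta^\pm$.

Keyl [5] introduced an estimator based on Schur–Weyl duality and computed its rate function. Grootveld, Maloney, Pollack and Wu proved that this rate function is optimal among covariant protocols [6], and used rate functions to compare tomography protocols [7]. Relative-error guarantees for tomography, aimed at sample complexity, appear in [8]. The fidelity bound of Haah, Harrow, Ji, Wu and Yu [9], combined with data processing, gives

$$E_\delta(\sigma)\ge\lambda\bigl(\sqrt{1+\delta}-1\bigr)^2.\tag{4}$$

For small $\delta$ and $\lambda$, this is about half of (1). To our knowledge, the sharp dependence of (3) on $\lambda$ and $\delta$ has not been considered before.

The results involve the functions

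$$h(t)=t\ln t-t+1,\qquad t>0,$$

and

$$\psi(t)=1-\frac{e^{1-1/t}}{t}+\frac{e^{-1/t}}{t}\left(\int_{1/t}^1\frac{\sqrt{(1-s)e^s}}{s^2}\,ds\right)^{2},\qquad t>1.\tag{5}$$

By (1), the infimum of $L_\delta(Q)/Q_{\min}$ over all $Q$ is $h(1+\delta)$. The main result is that the infimum of $E_\delta(\sigma)/\lambda$ over all dimensions and all $\sigma>0$ is $\psi(1+\delta)$.

Section 2 expresses (3) as a finite-dimensional infimum. Section 3 proves the sharp bound for overestimation, and Section 4 compares it with the classical exponent. Section 5 determines $E^-_\delta$ exactly and deduces that $E_\delta=E^+_\delta$.

## 2. A Variational Formula for the Exponent

**Definition 1.** A *frame* is an ordered orthonormal basis $u=(u_1,\dots,u_m)$. In the coordinates of $u$, a positive definite matrix has a unique factorization $\sigma=B^*B$, where $B$ is lower triangular with positive diagonal. Its *pivots* are $q_k=B_{kk}^2$. For a probability vector $P=(p_1,\dots,p_m)$, let

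$$\rho_{P,u}=\sum_k p_k\,u_ku_k^*,\qquad I(P,u\|\sigma)=\sum_k p_k\ln\frac{p_k}{q_k}.$$

The product $q_k\cdots q_m$ is the principal minor of $\sigma$ on the indices $k,\dots,m$. When $p_1\le\dots\le p_m$, the quantity $I$ is Keyl's rate function, with the basis listed in reverse order.

**Theorem 1.** *For every state $\sigma>0$ and every $\delta>0$,*

$$E_\delta(\sigma)=\inf\bigl\{I(P,u\|\sigma)\colon\rho_{P,u}\in\mathcal A_\delta(\sigma)\bigr\},\tag{6}$$

*with $\inf\emptyset=\infty$. Keyl's estimator, which depends on neither $\sigma$ nor $\delta$, satisfies*

$$\mathbb P_\sigma[\hat\rho_n\in\mathcal A_\delta(\sigma)]\le(n+1)^{m(m+1)/2}\,e^{-nE_\delta(\sigma)}\tag{7}$$

*for all $n$. The same statements hold for $E^\pm_\delta$ and $\mathcal A^\pm_\delta$.*

*Proof.* We use the following facts from [5]; see also [10]. Keyl's estimator is consistent. It produces a frame $u$ and a partition $0\le\nu_1\le\dots\le\nu_m$ of $n$, and outputs $\rho_{\nu/n,u}$. With respect to the Haar probability measure on frames, the outcome has density

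$$\dim\mathcal V_\nu\cdot\dim\mathcal S_\nu\cdot\prod_k q_k^{\nu_k},$$

where $\mathcal V_\nu$ and $\mathcal S_\nu$ are the irreducible representations of the unitary and symmetric groups indexed by $\nu$.

The standard bounds $\dim\mathcal V_\nu\le(n+1)^{m(m-1)/2}$ and $\dim\mathcal S_\nu\le\prod_k(\nu_k/n)^{-\nu_k}$ show that this density is at most $(n+1)^{m(m-1)/2}e^{-nI(\nu/n,u\|\sigma)}$. There are at most $(n+1)^m$ partitions. Hence (7) holds with the right side of (6) as its exponent. That quantity is unitarily invariant, which proves "$\ge$" in (6).

For the converse, fix a consistent estimator and a state $\rho=\rho_{P,u}\in\mathcal A_\delta(\sigma)$, and abbreviate $I=I(P,u\|\sigma)$. In the frame $u$, set

$$U_\omega=\operatorname{diag}(e^{i\omega},e^{2i\omega},\dots,e^{mi\omega}),\qquad\sigma_\omega=U_\omega\sigma U_\omega^*,\qquad Q_u=\operatorname{diag}(q_1,\dots,q_m).$$

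Assign the *level* $j_1+\dots+j_n$ to the vector $u_{j_1}\otimes\dots\otimes u_{j_n}$. Suppose that $\xi$ lies in a single level. By triangularity, $B^{\otimes n}\xi$ equals $(Q_u^{1/2})^{\otimes n}\xi$ plus terms of higher levels, so $\xi^*\sigma^{\otimes n}\xi\ge\xi^*Q_u^{\otimes n}\xi$. Averaging over $\omega$ deletes exactly the matrix entries between different levels. Therefore

$$\frac1{2\pi}\int_0^{2\pi}\sigma_\omega^{\otimes n}\,d\omega\ \ge\ Q_u^{\otimes n}.\tag{8}$$

Choose a trace-norm ball of states around $\rho$ that is contained in $\mathcal A_\delta(\sigma)$. Since $U_\omega$ commutes with $\rho$, this ball is contained in $\mathcal A_\delta(\sigma_\omega)$ for every $\omega$. Let $T_n$ be the measurement operator of the event that $\hat\rho_n$ falls in the ball, and put $F_n(\omega)=\operatorname{tr}T_n\sigma_\omega^{\otimes n}$.

Both $\rho$ and $Q_u$ are diagonal. Thus, for $\eta>0$,

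$$\operatorname{tr}T_nQ_u^{\otimes n}\ge e^{-n(I+\eta)}\left(\operatorname{tr}T_n\rho^{\otimes n}-P^{n}\Bigl[\sum_{l=1}^n\ln\frac{p_{j_l}}{q_{j_l}}>n(I+\eta)\Bigr]\right).$$

The expression in parentheses tends to 1, by consistency and the law of large numbers. Together with (8), this yields

$$\max_\omega F_n(\omega)\ge e^{-nI-o(n)}.\tag{9}$$

Suppose that the infimum over $U$ in (3), for this estimator, exceeds some $E'>I$. Then for each $\omega$ we have $F_n(\omega)\le e^{-nE'}$ for all large $n$. The measure $\ell_n$ of the set of $\omega$ where this inequality fails therefore tends to 0.

We now use the trigonometric Remez inequality [11, Theorem 5.1.2]: a real trigonometric polynomial of degree at most $N$, bounded in modulus by 1 outside a subset of the circle of measure $\ell\le\pi/2$, is bounded in modulus by $e^{4N\ell}$ everywhere. Since $F_n$ has degree at most $nm$, for large $n$

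$$\max_\omega F_n(\omega)\le e^{-nE'+4nm\ell_n}.$$

This contradicts (9), and (6) follows. Only the openness and unitary covariance of $\mathcal A_\delta$ were used, so the proof also applies to $\mathcal A_\delta^\pm$. ∎

**Remark 1.** The direct part of Theorem 1 is due to Keyl, and the optimality of his rate function for covariant protocols is due to [6]. The connection between this rate function and pinching in the eigenbasis of $\rho$ appears in [12], [13]. The Remez step makes it unnecessary to assume covariance, or uniform convergence in $U$.

**Remark 2.** If $I$ is replaced in (6) by Umegaki's relative entropy, data processing returns the classical value (1) with $Q_{\min}=\lambda$. This reduction to a binary problem is not valid for $I$, as Proposition 1 below shows.

## 3. A Sharp Lower Bound on the Exponent of Overestimation

### A. Main Result and Proof

**Theorem 2.** *Let $\sigma>0$ be a state with minimal eigenvalue $\lambda$, let $\delta>0$, and put $t=1+\delta$. Then*

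$$E^+_\delta(\sigma)\ \ge\ \sup_{0<r<t}\Bigl\{\ln r+1-r+r\lambda\,\psi(t/r)\Bigr\}\ \ge\ \lambda\,\psi(t).\tag{10}$$

The proof starts from a dual bound. Let $v$ be a unit vector with coordinates $v_k$ in the frame $u$, and let $r>0$ and $\theta\in\mathbb R$. Summing the inequality $p\ln(p/q)\ge p-q$ with $p=p_k$ and $q=rq_ke^{\theta|v_k|^2}$ gives

$$I(P,u\|\sigma)\ge\ln r+1+\theta\,v^*\rho_{P,u}v-r\sum_k q_k\,e^{\theta|v_k|^2}.\tag{11}$$

The next two lemmas bound the last sum uniformly over frames. Neither requires $\operatorname{tr}\sigma=1$.

**Lemma 1.** *Let $\sigma=B^*B$ have pivots $q_k$. Let $G=CC^*$, where $C$ is lower triangular with positive diagonal, and put $g_k=C_{kk}^2$, so that $g_1\cdots g_k$ is the $k$-th leading principal minor of $G$. Then*

$$\sum_k q_kg_k\le\operatorname{tr}\sigma G,$$

*with equality if and only if $BC$ is diagonal.*

*Proof.* The right side is $\sum_{j,k}|(BC)_{jk}|^2$, and $(BC)_{kk}=B_{kk}C_{kk}$. ∎

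We shall construct a rank-two perturbation $G$ of the identity matrix $\mathbb 1$ for which $g_k=e^{\theta|v_k|^2}$. Fix $\tau>1$, put $a=1/\tau$, and define

$$c(s)=\frac as\,e^{s-a}\quad(s>0),\qquad f(s)=\sqrt{s(1-s)c(s)}\quad(a\le s\le1).$$

Both functions are strictly decreasing on $[a,1]$. Moreover $c(a)=1$, $-c'(s)=f(s)^2/s^2$ on $[a,1]$, and

$$\psi(\tau)=1-c(1)+\Bigl(\int_a^1\frac{f(s)}{s^2}\,ds\Bigr)^2.\tag{12}$$

**Lemma 2.** *Let $V\in\mathbb R^m$ have positive entries, and put $s_k=a+V_1^2+\dots+V_k^2$, with $s_0=a$. Assume that $c(s_0)>\dots>c(s_m)$, which is automatic if $s_m\le1$. Define*

$$y_k=\frac1{s_{k-1}}-\frac1{s_k},\qquad\mu_k=\sqrt{\frac{c(s_{k-1})-c(s_k)}{y_k}},$$

$$\zeta_k=\sum_{j\le k}\mu_jy_j,\qquad z_k=\Bigl(\zeta_{k-1}+\frac{\mu_k}{s_{k-1}}\Bigr)V_k.$$

*Then*

$$\sum_{j\le k}V_jz_j=s_k\zeta_k,\qquad\sum_{j\le k}z_j^2=1-c(s_k)+s_k\zeta_k^2.\tag{13}$$

*The matrix $G=\mathbb 1+\tau VV^{\mathsf T}-zz^{\mathsf T}$ is positive definite, with $g_k=e^{V_k^2}$. Consequently, every $\sigma>0$ with minimal eigenvalue $\lambda$ satisfies*

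$$\sum_k q_ke^{V_k^2}\le\operatorname{tr}\sigma+\tau V^{\mathsf T}\sigma V-\lambda\|z\|^2.\tag{14}$$

*Proof.* Both identities in (13) hold for $k=0$. We have $s_ky_k=V_k^2/s_{k-1}$ and $1+s_ky_k=s_k/s_{k-1}$. Hence the increments of their right sides are, respectively,

$$V_k^2\zeta_{k-1}+s_k\mu_ky_k=V_kz_k$$

and

$$V_k^2\zeta_{k-1}^2+2\zeta_{k-1}\mu_k\,s_ky_k+\mu_k^2y_k(1+s_ky_k)=z_k^2.$$

This proves (13). By the determinant formula for a rank-two perturbation, the $k$-th leading principal minor of $G$ is

$$\Bigl(1+\tau\sum_{j\le k}V_j^2\Bigr)\Bigl(1-\sum_{j\le k}z_j^2\Bigr)+\tau\Bigl(\sum_{j\le k}V_jz_j\Bigr)^2=\tau s_k\,c(s_k)=e^{s_k-a}.$$

Thus $G>0$ and $g_k=e^{V_k^2}$. Inequality (14) follows from Lemma 1 and $z^{\mathsf T}\sigma z\ge\lambda\|z\|^2$. ∎

*Proof of Theorem 2.* Let $\rho=\rho_{P,u}\in\mathcal A^+_\delta(\sigma)$. There is a unit vector $v$ with $v^*\rho v>t\,v^*\sigma v$. After a small perturbation, all its coordinates are nonzero. Multiplying the vectors $u_k$ by phases changes neither $\rho$ nor the pivots, so we may assume that $v_k>0$ for all $k$.

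Fix $r\in(0,t)$, and apply Lemma 2 with

$$\tau=t/r,\qquad\theta=1-1/\tau,\qquad V=\sqrt\theta\,v.$$

Then $s_m=1$. By the Cauchy–Schwarz inequality,

$$\mu_ky_k=\left(\int_{s_{k-1}}^{s_k}\frac{ds}{s^2}\int_{s_{k-1}}^{s_k}\frac{f(s)^2}{s^2}\,ds\right)^{1/2}\ge\int_{s_{k-1}}^{s_k}\frac{f(s)}{s^2}\,ds.\tag{15}$$

Hence $\|z\|^2\ge\psi(\tau)$, by (12) and (13). Substituting (14) into (11), and using $r\tau=t$, gives

$$I(P,u\|\sigma)\ge\ln r+1-r+\theta\,(v^*\rho v-t\,v^*\sigma v)+r\lambda\psi(\tau).$$

The term containing $\theta$ is positive, so Theorem 1 gives the first inequality in (10). The second is the choice $r=1$. ∎

### B. Optimality of the Constant

**Theorem 3.** *For every $\delta>0$,*

$$\inf_{m\ge2}\ \inf_{\sigma>0}\ \frac{E_\delta^+(\sigma)}{\lambda}=\psi(1+\delta),$$

*where the inner infimum is over full-rank states on $\mathbb C^m$.*

*Proof.* By Theorem 2, it suffices to construct states that approach this value. Take $\tau=t=1+\delta$, $a=1/t$ and $\theta=1-a$, and fix an integer $N\ge1$. We first arrange equality in (14) in dimension $N$, and then add one large eigenvalue to make the estimate non-typical.

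*Step 1: choice of $V$.* Choose $a=s_0\le s_1\le\dots\le s_N=1$ to minimize

$$Z=\sum_{k=1}^N\sqrt{\Bigl(\frac1{s_{k-1}}-\frac1{s_k}\Bigr)\bigl(c(s_{k-1})-c(s_k)\bigr)}.$$

Since $f$ is strictly decreasing, splitting a cell strictly decreases $Z$, by the Cauchy–Schwarz inequality. The minimizing points are therefore distinct, and

$$\frac{\partial Z}{\partial s_k}=0\quad(0<k<N),\qquad\frac{\partial Z}{\partial s_N}>0.\tag{16}$$

The last inequality uses $c'(1)=0$.

Set $V_k=\sqrt{s_k-s_{k-1}}$, and define $z$ and $G=CC^{\mathsf T}$ by Lemma 2. Then $\|V\|^2=\theta$ and $\zeta_N=Z$. For uniform partitions, $Z$ is a Riemann–Stieltjes sum for the integral in (12). By minimality and (15),

$$\|z\|^2=1-c(1)+Z^2\longrightarrow\psi(t)\qquad(N\to\infty).\tag{17}$$

The number $\mu_k^2$ is a weighted average of $f^2$ over $[s_{k-1},s_k]$. Thus $\mu_k$ decreases in $k$, and

$$\mu_k^2\le s_{k-1}\,c(s_{k-1}).\tag{18}$$

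The positive ratios $b_k=z_k/V_k$ also decrease, since $b_{k+1}-b_k=(\mu_{k+1}-\mu_k)/s_k$.

*Step 2: a matrix attaining equality in (14).* We claim that $C$ has nonnegative entries and that $C^{-1}z$ has positive entries.

Fix $k$, and abbreviate $s=s_{k-1}$ and $\zeta=\zeta_{k-1}$. Let $\varphi_j=(V_j,z_j)^{\mathsf T}$. By (13),

$$W:=\begin{pmatrix}a&0\\0&-1\end{pmatrix}+\sum_{j<k}\varphi_j\varphi_j^{\mathsf T}=\begin{pmatrix}s&s\zeta\\s\zeta&s\zeta^2-c(s)\end{pmatrix}.$$

By the Woodbury identity, eliminating the first $k-1$ coordinates of $G$ leaves a Schur complement whose $(j,k)$ entry, for $j>k$, is

$$C_{jk}C_{kk}=\varphi_j^{\mathsf T}W^{-1}\varphi_k=V_jV_k\left(\frac1s-\frac{(b_j-\zeta)(b_k-\zeta)}{c(s)}\right).$$

This is nonnegative by (18), because $b_j-\zeta\le b_k-\zeta=\mu_k/s$. The same elimination, applied to the vector $z$, gives

$$C_{kk}\,(C^{-1}z)_k=-\varphi_k^{\mathsf T}W^{-1}\binom01=\frac{(b_k-\zeta)V_k}{c(s)}>0.$$

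This proves the claim.

Let $\Gamma$ be the diagonal matrix with positive entries $(C^{-1}z)_k/(C^{\mathsf T}z)_k$, and put

$$B=\Gamma^{-1/2}C^{-1},\qquad\sigma_0=B^{\mathsf T}B.$$

The matrix $\sigma_0^{-1}=C\Gamma C^{\mathsf T}$ has nonnegative entries and fixes the positive vector $z$. By the Perron–Frobenius theorem, its spectral radius is 1. Hence $\sigma_0$ has minimal eigenvalue 1, with eigenvector $z$.

Since $BC$ is diagonal, equality holds in (14). Writing $q_k$ for the pivots of $\sigma_0$ and $x_k=q_ke^{V_k^2}$, we obtain

$$\sum_k x_k=\operatorname{tr}\sigma_0+tV^{\mathsf T}\sigma_0V-\|z\|^2.\tag{19}$$

*Step 3: the deficit is positive.* We show that

$$\Delta:=tV^{\mathsf T}\sigma_0V-\sum_k x_kV_k^2>0.$$

For $\gamma$ near 1, Lemma 2 also applies to $\sqrt\gamma\,V$, whose partition points are $a+\gamma(s_k-a)$. Let $Y(\gamma)$ be the corresponding value of $\|z\|^2$. By (13), (16) and $c'(1)=0$,

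$$Y'(1)=\theta\Bigl(Z^2+2Z\frac{\partial Z}{\partial s_N}\Bigr)>0.$$

By (14), the function

$$\gamma\mapsto\operatorname{tr}\sigma_0+\gamma\,tV^{\mathsf T}\sigma_0V-Y(\gamma)-\sum_k q_ke^{\gamma V_k^2}$$

is nonnegative near 1, and by (19) it vanishes at 1. Its derivative at 1 is therefore zero, which means that $\Delta=Y'(1)>0$.

*Step 4: adding a large eigenvalue.* Fix $\varepsilon>0$, and set

$$\beta=\sqrt{(\Delta+\varepsilon)/\theta},\qquad\kappa=\operatorname{tr}\sigma_0+\theta\beta^2-\sum_k x_k.$$

For large $R$, define

$$B_R=\begin{pmatrix}B&0\\-\beta V^{\mathsf T}&R\end{pmatrix},\qquad\sigma_R=B_R^{\mathsf T}B_R,\qquad\rho_R=\operatorname{diag}(x_1,\dots,x_N,R^2+\kappa).$$

The matrices $\sigma_R$ and $\rho_R$ have the same trace, and the pivots of $\sigma_R$ are $q_1,\dots,q_N,R^2$. As $R\to\infty$, we have $B_R^{-1}\to B^{-1}\oplus0$, so the minimal eigenvalue of $\sigma_R$ tends to 1.

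Let $V_R=(V,\beta/R)$. The last coordinate of $B_RV_R$ is $\beta(1-\theta)=a\beta$. Hence

$$V_R^{\mathsf T}(\rho_R-t\sigma_R)V_R\longrightarrow-\Delta+\beta^2-a\beta^2=\varepsilon,$$

so $\rho_R\not\le t\sigma_R$ for large $R$. Also, by (19),

$$\sum_{k\le N}x_k\ln\frac{x_k}{q_k}+(R^2+\kappa)\ln\frac{R^2+\kappa}{R^2}\longrightarrow\sum_k x_kV_k^2+\kappa=\|z\|^2+\varepsilon.\tag{20}$$

Divide $\rho_R$ and $\sigma_R$ by their common trace. This rescales the left side of (20) and the minimal eigenvalue by the same factor. By Theorem 1, the infimum in Theorem 3 is at most $\|z\|^2+\varepsilon$. Letting $\varepsilon\to0$ and $N\to\infty$, and using (17), completes the proof. ∎

## 4. Applications of Theorems 2 and 3

### A. The Multiplicative Chernoff Bound

The classical constant $h(1+\delta)$ is often weakened to $\delta^2/(2+\delta)$, which loses a factor of order $\ln\delta$ for large $\delta$. For quantum states the weakened form remains valid, and it is nearly exact for ill-conditioned states.

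**Corollary 1.** *For every state $\sigma>0$ and every $\delta>0$,*

$$E_\delta^+(\sigma)\ge\frac{\lambda\delta^2}{2+\delta}.\tag{21}$$

*For every $\delta>0$ there is a number $K_\delta$, independent of the dimension, such that $\Lambda\ge K_\delta\lambda$ implies*

$$E_\delta^+(\sigma)\le1.06\,\frac{\lambda\delta^2}{2+\delta}.\tag{22}$$

*Proof.* Put $a=1/(1+\delta)$, and let $J(a)$ denote the integral in (5). The inequality $\psi(1+\delta)\ge\delta^2/(2+\delta)$ is equivalent to $J(a)^2\ge H(a)$, where

$$H(a)=e+\frac{e^a(1-3a)}{a^2(1+a)}.$$

Let

$$M(a)=\frac{e^{a/2}(1-a)^{3/2}(2+3a)}{2a(1+a)^2}.$$

The functions $J$, $H$ and $M$ vanish at 1, and $J'<0$ on $(0,1)$. Differentiation gives

$$H'=2MJ',\qquad\frac{M'}{J'}=1-\frac{a^3(5-3a)}{4(1+a)^3}\le1.$$

The second relation implies $M\le J$. The first then gives $H(a)=\int_a^1 2M|J'|\le\int_a^1 2J|J'|=J(a)^2$. Thus (21) follows from Theorem 2.

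For (22), take $N=1$ in the proof of Theorem 3, so that $\|z\|^2=t-e^\theta$ with $\theta=\delta/(1+\delta)$. We have

$$\frac{t-e^\theta}{\delta^2/(2+\delta)}=(2-\theta)\sum_{k\ge0}\frac{(k+1)\theta^k}{(k+2)!}\le1+\frac\theta6-\frac{\theta^2}{12}-\frac{7\theta^3}{120}<1.06.$$

The first inequality holds because all omitted Taylor coefficients are negative. The second follows by bounding the concave cubic on $[0,1]$ by its tangent at $\theta=0.6$.

Fix $\varepsilon$ small enough. By (20), there is an $R_0$ such that, for all $R\ge R_0$, the normalized $2\times2$ pair $(\rho_R,\sigma_R)$ is non-typical and has $I/\lambda\le1.06\,\delta^2/(2+\delta)$.

The condition number of $\sigma_R$ is continuous in $R$ and tends to infinity. Let $K_\delta$ be its value at $R_0$. If $\Lambda\ge K_\delta\lambda$, then on the span of two extreme eigenvectors, $\sigma$ is unitarily equivalent to a multiple of $\sigma_R$ for some $R\ge R_0$. Take $\rho$ to be the same multiple of $\rho_R$ on this plane, and equal to $\sigma$ on its orthogonal complement. Complete the frame with eigenvectors of $\sigma$, which contribute nothing to $I$. Theorem 1 gives (22). ∎

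**Remark 3.** As $\delta\to0$, the bound (21) improves (4) by a factor of 2. At $\delta=1$, numerical evaluation gives $\psi(2)\approx0.342$, compared with $1/3$ in (21), $0.172$ in (4), and the classical constant $h(2)\approx0.386$.

### B. The Cost of an Unknown Eigenbasis

For $0<t<1/\lambda$, put

$$r_t=\frac{1-t\lambda}{1-\lambda}.$$

Multiplying one minimal eigenvalue of $\sigma$ by $t$, and all the others by $r_t$, produces a state with $I=d(t\lambda\|\lambda)$. By Theorem 1 and continuity in $t$,

$$E^\pm_\delta(\sigma)\le d\bigl((1\pm\delta)\lambda\,\|\,\lambda\bigr)\qquad\text{whenever }0<(1\pm\delta)\lambda<1.\tag{23}$$

Direct substitution also shows that

$$\ln r_t+1-r_t+r_t\lambda\,h(t/r_t)=d(t\lambda\|\lambda).\tag{24}$$

To leading order in $\delta$, not knowing the eigenbasis costs nothing.

**Corollary 2.** *There is an absolute constant $A$ such that, for every state $\sigma>0$ in every dimension, and for $0<\delta\le\frac12$,*

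$$1-A\delta\le\frac{E_\delta^+(\sigma)}{d((1+\delta)\lambda\|\lambda)}\le1.$$

*Proof.* The upper bound is (23). Let $t=1+\delta$. Choosing $r=r_t$ in (10), and using (24), gives

$$E^+_\delta(\sigma)\ge d(t\lambda\|\lambda)-r_t\lambda\,\bigl(h(t/r_t)-\psi(t/r_t)\bigr).$$

Here $r_t<1$, and $t/r_t-1=\delta/(1-t\lambda)\le4\delta$ because $\lambda\le\frac12$. Expansion at 1 yields

$$h(1+x)=\frac{x^2}2-\frac{x^3}6+O(x^4),\qquad\psi(1+x)=\frac{x^2}2-\frac{2x^3}9+O(x^4).$$

The loss is therefore $O(\lambda\delta^3)$, with an absolute implied constant. On the other hand, $d(t\lambda\|\lambda)\ge\lambda\delta^2/3$ by (21) and (23). ∎

Nevertheless, the loss is positive for all small $\delta$ unless $\sigma$ is maximally mixed.

**Proposition 1.** *Let $t=1+\delta>1$. If $t\lambda<1$ and $r_t\Lambda>t\lambda$, then $E_\delta^+(\sigma)<d(t\lambda\|\lambda)$.*

*Proof.* Write $r=r_t$. Since $t>r$, we can choose $\kappa$ with $1-r/t<\kappa<\ln(t/r)$. For small $\varepsilon>0$, let $\gamma=\varepsilon\kappa\Lambda/(r\Lambda-t\lambda)$.

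Rotate two extreme eigenvectors of $\sigma$ into orthonormal vectors $u_1,u_2$ with $u_2^*\sigma u_2=\Lambda-\gamma$, and complete the frame with the remaining eigenvectors. Then $q_2=\Lambda-\gamma$ and $q_1=\lambda\Lambda/(\Lambda-\gamma)$. Set

$$p_1=t\lambda-\varepsilon,\qquad p_2=r\Lambda+\varepsilon,\qquad p_k=rq_k\quad(k>2).$$

The leading $2\times2$ block of $t\sigma-\rho_{P,u}$ has determinant

$$(t\lambda-p_1)(t\Lambda-p_2)-t\gamma(p_2-p_1)=\varepsilon t\Lambda\Bigl(1-\frac rt-\kappa\Bigr)+O(\varepsilon^2),$$

which is negative for small $\varepsilon$. Hence $\rho_{P,u}\in\mathcal A^+_\delta(\sigma)$. Moreover,

$$I(P,u\|\sigma)=d(t\lambda\|\lambda)+\varepsilon\Bigl(\kappa-\ln\frac tr\Bigr)+O(\varepsilon^2),$$

which is smaller than $d(t\lambda\|\lambda)$ for small $\varepsilon$. The claim follows from Theorem 1. ∎

## 5. The Counterpart of Theorem 2 for Underestimation

For underestimation, the full classical exponent is attained for every full-rank state.

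**Theorem 4.** *For every state $\sigma>0$ and $0<\delta<1$,*

$$E^-_\delta(\sigma)=d\bigl((1-\delta)\lambda\,\|\,\lambda\bigr).\tag{25}$$

*Moreover, $E_\delta(\sigma)=E^+_\delta(\sigma)$ for every $\delta>0$.*

*Proof.* By (23), only "$\ge$" is needed in (25). Put

$$t=1-\delta,\qquad r=r_t>1,\qquad\tau=t/r<1,\qquad\vartheta=-\ln\tau.$$

Since $h(\tau)=1-\tau-\vartheta\tau\ge0$, we have

$$1-\vartheta\tau s\ge\tau,\qquad0\le s\le1.\tag{26}$$

Let $\rho=\rho_{P,u}\in\mathcal A_\delta^-(\sigma)$, and choose a unit vector $v$ with $v^*\rho v<t\,v^*\sigma v$. Write $w_k=|v_k|^2$ and $s_k=w_1+\dots+w_k$, with $s_0=0$. The matrix $G=\mathbb 1-\vartheta\tau vv^*$ is positive definite, and in the notation of Lemma 1,

$$g_k=\frac{1-\vartheta\tau s_k}{1-\vartheta\tau s_{k-1}}.$$

By (26), the function $(1-\vartheta\tau s)e^{\vartheta s}$ is nondecreasing on $[0,1]$. Hence

$$\eta_k:=g_k-e^{-\vartheta w_k}\ge0.$$

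We next bound $\sum_k\eta_k$ from below. Let $\chi(s)=1-e^{-\vartheta s}-\vartheta\tau s$. With $s=s_{k-1}$ and $w=w_k$,

$$
\begin{aligned}
\eta_k-\bigl(\chi(s_k)-\chi(s_{k-1})\bigr)
&=(1-e^{-\vartheta s})(1-e^{-\vartheta w})-\frac{\vartheta^2\tau^2sw}{1-\vartheta\tau s}\\
&\ge sw\bigl((1-\tau)^2-\vartheta^2\tau\bigr)\ \ge\ 0.
\end{aligned}
$$

The first inequality uses (26) and the concavity of $1-e^{-\vartheta s}$. The second is equivalent to $2\sinh(\vartheta/2)\ge\vartheta$. Summing over $k$ gives $\sum_k\eta_k\ge\chi(1)=h(\tau)$.

Every pivot satisfies $q_k\ge\lambda$, because $1/B_{kk}$ is an eigenvalue of $B^{-1}$ and $\|B^{-1}\|^2=1/\lambda$. Lemma 1 now yields

$$\sum_k q_ke^{-\vartheta w_k}=\sum_k q_kg_k-\sum_k q_k\eta_k\le1-\vartheta\tau\,v^*\sigma v-\lambda h(\tau).$$

Substituting into (11) with $\theta=-\vartheta$, and using (24), we obtain

$$I(P,u\|\sigma)\ge d(t\lambda\|\lambda)+\vartheta\,(t\,v^*\sigma v-v^*\rho v)\ge d(t\lambda\|\lambda).$$

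Theorem 1 gives (25).

Theorem 1 also shows that $E_\delta=\min\{E_\delta^+,E_\delta^-\}$. If $\delta\ge1$, then $\mathcal A_\delta^-(\sigma)$ is empty. If $\delta<1$, then $E_\delta^+\le E_\delta^-$ by (2), (23) and (25). In both cases $E_\delta=E_\delta^+$. ∎

## 6. Summary

The minimal eigenvalue $\lambda$ of a full-rank state controls its exponent of non-typicality, for consistent estimators with collective measurements and in the worst case over the eigenbasis. The exponent of underestimation is exactly the classical value $d((1-\delta)\lambda\|\lambda)$ for $0<\delta<1$. For overestimation, and hence for the two-sided event, the optimal dimension-free coefficient of $\lambda$ drops from $h(1+\delta)$ to the function $\psi(1+\delta)$ in (5). The relative loss vanishes uniformly as $\delta\to0$.

These results concern the exponent as $n\to\infty$ in a fixed dimension, and the prefactor in (7) has not been optimized. For an individual state, the exponent of overestimation is given by the infimum (6) and the bounds above; no closed form for it is claimed.
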